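# Stochastic Adaptive BFGS with a Fixed Sample Size: A Critical Dimension under Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the stochastic adaptive BFGS method (SA-BFGS) still needs growing samples when the sampled functions are uniformly smooth and strongly convex and share a minimizer. Started close enough to the solution, the method converges on every sample path, for any sample sizes. With a fixed sample size, its rate depends on the dimension $n$. Almost every convergent run is R-linear if $n\le2$, and also if $n=3$ under a nondegeneracy condition on the sampled Hessians. For every $n\ge4$, every sample size and every $\gamma>0$, we construct a least squares problem satisfying all these conditions on which almost every convergent run eventually has error at least $k^{-2-\gamma}$. On these runs, all but three eigenvalues of the BFGS matrix grow linearly. If the sample sizes tend to infinity, however slowly, almost every convergent run is R-superlinear in every dimension.

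## A. Introduction

Zhou, Gao, and Goldfarb (2017) introduced SA-BFGS, which takes one BFGS step on each fresh sample, using the adaptive step size of (Gao & Goldfarb, 2016). They show almost sure R-superlinear convergence when the reciprocals of the sample sizes tend to zero R-superlinearly. For a constant sample size, they obtain an accuracy that depends on that size.

Under *interpolation*, when all samples have the same minimizer, there is no gradient noise at the solution. Gradient methods then converge linearly with one sample per step (Schmidt & Le Roux, 2013; Vaswani et al., 2019). Does SA-BFGS also converge linearly with a fixed sample size?

The closest result is that of (Meng et al., 2020). It gives linear convergence of stochastic BFGS under interpolation, with a fixed sample size and a small constant step, but it *assumes* that the eigenvalues of the BFGS matrices stay in a fixed interval. Without that assumption, the standard tool is the theorem of (Byrd & Nocedal, 1989) that a fixed fraction of the search directions are good. Xie, Byrd, and Nocedal (2020) use it to reach a neighborhood of the solution under bounded errors. It does not settle our question, because a step that decreases one sampled function can increase the true objective.

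We assume no bounds on the BFGS matrices, and prove three results under interpolation.

1. SA-BFGS converges locally for arbitrary sample sizes, at least polynomially (Theorem C.1).
2. With a fixed sample size, almost every convergent run is R-linear for $n\le2$, and for $n=3$ under a nondegeneracy assumption. With sample sizes tending to infinity, almost every convergent run is R-superlinear for all $n$ (Theorem D.1).
3. For each $n\ge4$ and each fixed sample size, there is a problem on which R-linear convergence has probability zero from every nonoptimal starting point (Theorem E.1). The eigenvalue assumption of (Meng et al., 2020) fails there for the matrices of SA-BFGS, while the adaptive gradient method converges linearly.

The dimension enters as follows. A BFGS update adds a term that scales with the sampled function, and removes a term that depends on the sample only through the direction of its gradient. Suppose the inverse BFGS matrix degenerates to rank $j$. The expected amount removed then behaves like $\int d\theta/(\theta_1^2+\dots+\theta_j^2)$ over the unit sphere, which is infinite exactly when $j\le2$. At rank three the removal saturates, and rare large samples can outrun it. The same integral governs condensation in the spherical model (Berlin & Kac, 1952).

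We use an energy identity that appears in (Xie, 2026, Lemma 2) for deterministic nonsmooth BFGS. Our Lemma C.3 is related to the inequalities for principal minors in Theorem 1 of that paper.

## B. The Interpolation Framework

We minimize $F(x)=\mathbb E_\xi f(x,\xi)$ over $\mathbb R^n$.

**Assumptions:**

1. There are $L\ge\ell>0$ with $\ell I\preceq\nabla_x^2f(x,\xi)\preceq LI$ for all $x,\xi$. We write $\kappa=L/\ell$.
2. Every Hessian $\nabla^2_xf(\cdot,\xi)$ is $L_H$-Lipschitz.
3. There is a point $x^*$ with $\nabla_xf(x^*,\xi)=0$ for all $\xi$. We take $x^*=0$.

For standard self-concordant samples, Assumption 2 follows from Assumption 1 (Gao & Goldfarb, 2016, Theorem 6.7).

Let $F_k$ be the average of $m_k$ fresh i.i.d. samples, with gradient $g_k$ and Hessian $G_k$ at $x_k$. Given $H_k=B_k^{-1}\succ0$, set
$$d_k=-H_kg_k,\quad \rho_k=g_k^TH_kg_k,\quad \delta_k=\sqrt{d_k^TG_kd_k},\quad \eta_k=\frac{\rho_k}{\delta_k},\quad t_k=\frac{\rho_k}{\delta_k^2(1+\eta_k)}.$$
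The gradient method SA-GD takes the step $t_kd_k$ computed with $I$ in place of $H_k$. SA-BFGS tests the Wolfe condition $\nabla F_k(x_k+t_kd_k)^Td_k\ge\beta g_k^Td_k$, for a fixed $\beta\in(0,1)$. If the test fails, it takes an SA-GD step and keeps $H_k$. Otherwise $k$ is an *update time*, and it sets $s_k=t_kd_k$, $x_{k+1}=x_k+s_k$, $y_k=\nabla F_k(x_{k+1})-g_k$, and
$$B_{k+1}=B_k-a_k\hat g_k\hat g_k^T+\frac{y_ky_k^T}{y_k^Ts_k},\qquad a_k=\frac1{\hat g_k^TH_k\hat g_k}.\tag{1}$$
Here $\hat v=v/\|v\|$. The matrix $B_k-a_k\hat g_k\hat g_k^T$ is positive semidefinite and annihilates $s_k$. Since $\|y_k\|^2\le Ly_k^Ts_k$,
$$\operatorname{Tr}B_{k+1}\le\operatorname{Tr}B_k-a_k+L.\tag{2}$$

A run is *convergent* if $x_k\to0$. A run that hits $0$ stops and counts as superlinear. We write $A_k=\nabla^2F_k(0)$, $\mathbb E_k$ for expectation given the samples drawn before step $k$, and $\sigma$ for the uniform probability measure on the unit sphere.

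We will use the following strong law.

**Theorem B.1** (see Theorem 2.18, (Hall & Heyde, 1980)). *If martingale differences have uniformly bounded $q$-th moments, with $1<q\le2$, then for each $b>1/q$ the sum of the first $K$ of them is almost surely $o(K^b)$.*

## C. Convergence of SA-BFGS for Arbitrary Sample Sizes

In this section, constants depend only on $n,\ell,L,L_H,\beta$. Define
$$z_k=B_kx_k,\qquad V_k=x_k^TB_kx_k,\qquad \Phi_k=V_k+\|x_k\|^2,\qquad \Delta_k=a_k(\hat g_k^Tx_k)^2.$$

**Theorem C.1.** *Under Assumptions 1–3 there are constants $r,C_0,c>0$ with the following property. If $\Phi_0\le r$, then for every sequence of samples, every step is an update time, $\Phi_k$ is bounded, and*
$$\sum_{j\ge k}\Delta_j\le2\Phi_k,\qquad\sum_{j\ge k}\|x_j\|^2\le C_0\Phi_k\qquad\text{for all }k.\tag{3}$$
*The sequence $k^c(F(x_k)-F(0))$ is then bounded. Conversely, every convergent run has $\Phi_k\le r$ for some $k$.*

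We first show that near the solution the adaptive step is almost an exact line search.

**Lemma C.2.** *There is $r_0>0$ such that if $0<\|x_k\|\le r_0$, then $k$ is an update time, $\|x_{k+1}\|\le(1+\kappa)\|x_k\|$, and*
$$x_{k+1}=x_k-\frac{\hat s_k^TA_kx_k}{\hat s_k^TA_k\hat s_k}\hat s_k+O(\|x_k\|^2),\tag{4}$$
$$z_{k+1}=z_k-a_k(\hat g_k^Tx_k)\hat g_k+O(\|x_k\|^2),\tag{5}$$
$$V_{k+1}=V_k-\Delta_k+O(\|x_k\|^4).\tag{6}$$

*Proof.* Drop the index $k$. The trial step is $s=-(g^T\hat s)\hat s/((1+\eta)\hat s^TG\hat s)$, so $\|s\|\le\kappa\|x\|$. We have
$$\eta=O(\|x\|),\quad G=A+O(\|x\|),\quad g=Ax+O(\|x\|^2),\quad y=As+O(\|x\|\|s\|).$$
Since $s^TGs=-g^Ts/(1+\eta)$, we get $|(g+y)^Ts|=O(\|x\|)|g^Ts|$. The Wolfe condition therefore holds for small $\|x\|$, and (4) follows.

By (4), $y^Tx_{k+1}=O(\|s\|\|x\|^2)$. Because $B-a\hat g\hat g^T$ annihilates $s$, equation (1) gives
$$z_{k+1}=z-a(\hat g^Tx)\hat g+\frac{y^Tx_{k+1}}{y^Ts}y,\qquad V_{k+1}=V-\Delta+\frac{(y^Tx_{k+1})^2}{y^Ts}.$$
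The second equation is the identity of (Xie, 2026). Now use $y^Ts\ge\ell\|s\|^2$. ∎

**Lemma C.3.** *Let $h_1\ge\dots\ge h_n$ and $h_1^+\ge\dots\ge h_n^+$ be the eigenvalues of $H_k$ and $H_{k+1}$ at an update time, and put $h_{n+1}=0$. Suppose $y_k^Ts_k\ge\ell'\|s_k\|^2$ with $\ell'>0$. Then*

1. $h_1^+\le(Lh_1+1)/\ell'$.
2. *If $1/a_k\ge2h_{i+1}$, then $h_i^+\le(2Lh_{i+1}+1)/\ell'$.*

*Consequently, there is a constant $a_*>0$ such that, whenever $n+1$ successive steps are update times, one of them has $a_k\ge a_*$.*

*Proof.* We have $H_{k+1}=PHP^T+ss^T/y^Ts$, where $P=I-sy^T/y^Ts$ satisfies $\|P\|^2\le\|s\|^2\|y\|^2/(y^Ts)^2\le L/\ell'$. This gives part 1.

For part 2, split the spectral decomposition as $H=M+N$, with $M$ of rank $i$ and $\|N\|=h_{i+1}$. The hypothesis gives $\hat g^TM\hat g\ge\hat g^TN\hat g$ and $\hat g^TM\hat g>0$. The matrix $M'=M-M\hat g\hat g^TM/\hat g^TM\hat g$ has rank $i-1$. Since $PH\hat g=0$, we have $PM\hat g=-PN\hat g$, and so
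$$PHP^T=PM'P^T+P\Big(N+\frac{N\hat g\hat g^TN}{\hat g^TM\hat g}\Big)P^T\preceq PM'P^T+2PNP^T.$$
Weyl's inequality gives part 2.

Finally, let $c_0=0$ and $c_{j+1}=(2Lc_j+1)/\ell$. If $1/a_{k+j}\ge2c_n$ for $0\le j<n$, then part 2 gives $h_{n+1-j}(H_{k+j})\le c_j$ by induction. Hence $a_{k+n}\ge1/c_n$, and we may take $a_*=1/(2c_n)$. ∎

*Proof of Theorem C.1.* Suppose $\|x_j\|\le r_1\le r_0$ for $k\le j<K$. Since $\hat g_i^Tx_i\ge\|x_i\|/\kappa$, an index with $a_i\ge a_*$ has $\|x_i\|^2\le\kappa^2\Delta_i/a_*$. Each $j$ with $k+n<j\le K$ has such an index among its $n+1$ predecessors, and each step increases $\|x\|$ by a factor of at most $1+\kappa$. Therefore
$$\sum_{j=k}^K\|x_j\|^2\le C\Big(\|x_k\|^2+\sum_{j=k}^{K-1}\Delta_j\Big).$$
By (6),
$$V_K+\sum_{j=k}^{K-1}\Delta_j\le V_k+Cr_1^2\sum_{j=k}^{K-1}\|x_j\|^2.$$
Fix $r_1$ with $C^2r_1^2\le\frac12$. These two inequalities give (3) for the truncated sums, and also $V_K\le\Phi_k$. With $r=r_1^2/C_0$, induction on $K$ shows that all iterates satisfy $\|x_j\|\le r_1$. This proves (3) and the boundedness of $\Phi_k$.

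Let $S_k=\sum_{j\ge k}\|x_j\|^2$. By (2) and (3),
$$S_k\le C_0(1+\operatorname{Tr}B_0+Lk)(S_k-S_{k+1}).$$
Hence $k^{c}S_k$ is bounded for $c=1/(C_0L)$.

On any convergent run, (3) holds for large $k$. Thus $\liminf j\|x_j\|^2=0$, and (2) gives $\liminf\Phi_j=0$. ∎

## D. Linear Convergence of SA-BFGS in Dimension at Most Three

For $n=3$ we need one more assumption.

4. For every $v\ne0$, the law of $A_k^{-1}v/\|A_k^{-1}v\|$ dominates a positive multiple of $\sigma$ on some nonempty open subset of the sphere.

The map $A\mapsto A^{-1}v/\|A^{-1}v\|$ is a submersion. Hence Assumption 4 holds whenever the law of $A_k$ dominates a positive multiple of Lebesgue measure on some nonempty open set of symmetric matrices. We do not know whether the assumption can be removed.

**Theorem D.1.** *Suppose Assumptions 1–3 hold, and let $x_0$ and $H_0\succ0$ be arbitrary.*

1. *Let $m_k=m\ge1$ be fixed. If $n\le2$, or if $n=3$ and Assumption 4 holds, then almost every convergent run has $\limsup_kk^{-1}\log\|x_k\|<0$.*
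2. *If $m_k\to\infty$, then for every $n$, almost every convergent run has $k^{-1}\log\|x_k\|\to-\infty$.*

The proof uses Krylov–Bogolyubov averaging to replace a run by a stationary process, in which the BFGS matrix may have zero or infinite eigenvalues. Put $R_k=(I+B_k)^{-1}$ and $\lambda_k=\|x_{k+1}\|/\|x_k\|$. The record
$$Z_k=(\hat x_k,R_k,A_k,\hat s_k,a_k,\lambda_k)$$
lies in a compact space, once we allow $0\preceq R_k\preceq I$ and $a_k\in[0,\infty]$. Let $\nu$ be the law of $A_k$ in part 1, and the point mass at $\nabla^2F(0)$ in part 2.

Fix a convergent run that does not terminate. Choose $K_i\to\infty$ along which $K_i^{-1}\log\|x_{K_i}\|$ tends to its upper limit. Pass to a subsequence along which the empirical laws of the shifted sequences $(Z_{k+j})_{j\ge0}$, $k<K_i$, converge weakly. The limit $\mathbf P$ is stationary. We write $\mathbf E$ for its expectation and keep the same letters for its coordinates, with $\hat g_j=A_j\hat x_j/\|A_j\hat x_j\|$.

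**Lemma D.2.** *For almost every such run, every limit $\mathbf P$ has the following properties.*

1. *$A_j$ has law $\nu$ and is independent of $(Z_0,\dots,Z_{j-1},\hat x_j,R_j)$.*
2. *$\mathbf Ea_j\le L$, and the run satisfies $\limsup k^{-1}\log\|x_k\|\le\mathbf E\log\lambda_0$.*
3. *$\mathbf P$-almost surely, $S=\operatorname{range}R_j$ does not depend on $j$. Let $\Pi$ be the orthogonal projection onto $S$, and define operators on $S$ by $D_j=(R_j|_S)^{-1}-I$ and $N_j=D_j-a_j\Pi\hat g_j\hat g_j^T\Pi$. Then $\hat s_j\in S$, $N_j\succeq0$, $N_j\hat s_j=0$, and*
$$\lambda_j\hat x_{j+1}=\hat x_j-\frac{\hat s_j^TA_j\hat x_j}{\hat s_j^TA_j\hat s_j}\hat s_j,\qquad D_{j+1}=N_j+\frac{\Pi A_j\hat s_j\hat s_j^TA_j\Pi}{\hat s_j^TA_j\hat s_j}.\tag{7}$$
4. *$\mathbf P$-almost surely, $\operatorname{rank}D_j=\operatorname{rank}D_{j+1}=\operatorname{rank}N_j+1$. In particular, $a_j>0$ and $\Pi\hat g_j\ne0$.*

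*Proof.* For continuous $\varphi,\psi$, the variables
$$\varphi(Z_k,\dots,Z_{k+j-1},\hat x_{k+j},R_{k+j})\,\big(\psi(A_{k+j})-\mathbb E\psi(A_{k+j})\big)$$
are bounded martingale differences (set them to zero after termination). Also $\mathbb E\psi(A_k)\to\int\psi\,d\nu$. Applying Theorem B.1 to countable dense families of test functions proves part 1.

By (2), $\limsup K^{-1}\sum_{k<K}a_k\le L$. Part 2 follows because $a$ is nonnegative and lower semicontinuous, while $\log\lambda$ is bounded above and upper semicontinuous.

The first equation in (7) is the limit of (4). At update times, (1) and the remark following it give
$$R_k-R_{k+1}=R_k\Big(\frac{y_ky_k^T}{y_k^Ts_k}-a_k\hat g_k\hat g_k^T\Big)R_{k+1},$$
$$\hat s_k=R_k\big(\hat s_k+a_k(\hat g_k^T\hat s_k)\hat g_k\big),\qquad R_k-R_k^2\succeq a_kR_k\hat g_k\hat g_k^TR_k.$$
Replacing $g_k,y_k$ by $A_kx_k,A_ks_k$ causes errors that tend to zero, uniformly for bounded $a_k$. Since $a_j<\infty$ $\mathbf P$-almost surely, the three relations hold in the limit. The first and its transpose show that $R_j$ and $R_{j+1}$ have the same range. The second shows that $\hat s_j\in S$. Inverting $R_j$ and $R_{j+1}$ on $S$ gives the rest of part 3.

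The vector $\Pi A_j\hat s_j$ is not orthogonal to $\hat s_j$, so it lies outside the range of $N_j$. Hence $\operatorname{rank}D_{j+1}=\operatorname{rank}N_j+1\ge\operatorname{rank}D_j$. Stationarity forces equality. ∎

Write $X_j=\lambda_0\cdots\lambda_{j-1}\hat x_j$. By (7), these points stay in $\hat x_0+S$, so the limiting method is stuck if $\hat x_0\notin S$. The next lemma excludes this in low dimension.

**Lemma D.3.** *Under the hypotheses of part 1 of Theorem D.1, $\mathbf P(\hat x_0\in S)=1$.*

*Proof.* Condition on $(\hat x_0,R_0)$ with $\hat x_0\notin S$. We show that one of $a_0,a_1,a_2$ has infinite conditional mean. By Lemma D.2, this can happen only on a null set.

The affine space $\mathcal P=\hat x_0+S$ has dimension at most two and misses the origin. Let $u(A)$ minimize $x^TAx$ on $\mathcal P$. Then $\|u(A)\|\le\sqrt\kappa$ and $\Pi Au(A)=0$, so
$$\|\Pi\hat g_j\|\le\frac{\kappa\,\|X_j-u(A_j)\|}{\operatorname{dist}(0,\mathcal P)}.\tag{8}$$

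*Case 1: $D_0$ has rank one.* Then $N_0=N_1=0$. Consequently $a_1\|\Pi\hat g_1\|^2=\operatorname{Tr}D_1\ge\ell$, and $\Pi A_1X_1$ is a multiple of $\Pi A_0\hat s_0$. By independence and continuity, the last statement holds with any matrix in the support of $\nu$ in place of $A_1$, and in particular with $A_0$. Since $\hat s_0^TA_0X_1=0$, this gives $\Pi A_0X_1=0$, that is, $X_1=u(A_0)$.

By (8), $a_1\ge c\|u(A_0)-u(A_1)\|^{-2}$ for some $c>0$. The two points are i.i.d. in a bounded subset of a plane. Partition this set into $O(t^{-2})$ cells of diameter $t$. By the Cauchy–Schwarz inequality, the points share a cell with probability at least a constant times $t^2$. Hence $a_1$ has infinite mean.

*Case 2: $D_0$ has rank two.* Then $n=3$ and every $D_j$ is invertible. From $N_j\hat s_j=0$ we find that $\hat s_j$ is parallel to $D_j^{-1}\Pi\hat g_j$ and that $1/a_j=\hat g_j^T\Pi D_j^{-1}\Pi\hat g_j$. Thus (7) is BFGS with exact line search on the plane $\mathcal P$.

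If $v$ is normal to $S$, then $u(A)$ is the multiple of $A^{-1}v$ that lies in $\mathcal P$. By Assumption 4, its law dominates a positive multiple of area on a nonempty open set $O\subset\mathcal P$. Choose $\bar A$ in the support of $\nu$ with $u(\bar A)\in O$.

BFGS with exact line search minimizes a strictly convex quadratic on a plane in at most two steps (Nocedal & Wright, 2006, Theorem 6.4). So with $A_0=A_1=\bar A$, the iteration reaches $u(\bar A)$ at a first time $j\le2$. Before that time the projected gradients are nonzero, so $X_j$ depends continuously on $A_0,\dots,A_{j-1}$ near $\bar A$. Therefore $X_j\in O$ with positive probability. On this event, (8) and the bound $a_j\ge\lambda_{\min}(D_j)/\|\Pi\hat g_j\|^2$ show that the mean of $a_j$ over $A_j$ is at least a positive multiple of $\int_O\|X_j-u\|^{-2}du=\infty$. ∎

*Proof of Theorem D.1.* For part 1, Lemma D.3 lets us define $q_j=\hat x_j^TD_j\hat x_j$. By (7),
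$$\lambda_0^2q_1=q_0-a_0(\hat g_0^T\hat x_0)^2.$$
The subtracted term is positive. Hence $q_0>0$, $q_1>0$ by stationarity, and $2\log\lambda_0<\log q_0-\log q_1$.

We must show $\mathbf E\log\lambda_0<0$, and may assume that $\log\lambda_0$ is integrable. Truncate $\log q_0$ and $\log q_1$ to $[-M,M]$. The difference of the truncations has mean zero and is at least $-2|\log\lambda_0|$. Fatou's lemma gives $\mathbf E(\log q_0-\log q_1)\le0$, and so $\mathbf E\log\lambda_0<0$.

In part 2, all $A_j$ equal one matrix $A$. Suppose $\lambda_0,\dots,\lambda_{n-1}>0$. We claim that $\hat s_i^TAX_j=0$ and $D_j\hat s_i=\Pi A\hat s_i$ for $i<j\le n$. If this holds at some $j<n$, then for $i<j$,
$$\hat s_i^TA\hat s_j=\hat s_i^TD_j\hat s_j=a_j(\hat g_j^T\hat s_j)(\hat g_j^T\hat s_i)=0,$$
and (7) gives the claim at $j+1$. Thus $X_n$ is $A$-orthogonal to $n$ conjugate directions, which contradicts $X_n\neq0$. Hence $\mathbf P(\lambda_0=0)\ge1/n$, and $\mathbf E\log\lambda_0=-\infty$. ∎

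## E. Sublinear Convergence of SA-BFGS in Dimension at Least Four

This section shows that part 1 of Theorem D.1 fails in every higher dimension and for every sample size. Let $\mu_1(B)\le\dots\le\mu_n(B)$ denote the eigenvalues of $B$.

**Theorem E.1.** *For every $n\ge4$, $m\ge1$ and $\gamma>0$, there is a least squares problem satisfying Assumptions 1–4 with the following property. Run SA-BFGS with $m_k=m$, from any $x_0\ne0$ and $H_0\succ0$. Then almost every convergent run has $\mu_3(B_k)=O(\log k)$, and for all large $k$,*
$$\mu_4(B_k)\ge k,\qquad F(x_k)-F(0)\ge k^{-2-\gamma}.$$
*In particular, R-linear convergence to the solution has probability zero. On the same problem, every run of SA-GD converges Q-linearly.*

By Theorem C.1, every run with $\Phi_0\le r$ is convergent, so the theorem is not vacuous.

Write $\mathbb R^n=\mathbb R^{n-3}\times\mathbb R^3$, and let $Q$ be the projection onto the second factor. For small parameters $\alpha,p,\varepsilon\in(0,1)$ and $w=1/(p\alpha^2)$, define
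$$f(x,\xi)=\tfrac12\Big[\zeta\,(u^Tx)^2+w\chi\,(b^Tx)^2+\varepsilon\sum_{i=1}^n(v_i^Tx)^2\Big].$$
The components of $\xi$ are independent:

- $\zeta$ and $\chi$ are Bernoulli with means $\frac12$ and $p$.
- $u$ is uniform in the unit ball.
- $b=(b',\alpha b'')$, with $b',b''$ uniform in the unit balls of the two factors.
- $v_i$ is uniform in the ball of radius $1/(2n)$ about the $i$-th coordinate vector.

Since $\frac14I\preceq\sum_iv_iv_i^T\preceq\frac94I$, Assumptions 1–3 hold with $\ell=\varepsilon/4$ and $L=2w+4$. When all $\zeta,\chi$ in a batch vanish, $A_k$ is the image of the $v$'s under a submersion into the symmetric matrices. This gives Assumption 4. The samples are quadratic, so they are also self-concordant. Every step satisfies $\hat s_k^TA_kx_{k+1}=\frac{\eta_k}{1+\eta_k}\hat s_k^Tg_k\ne0$, so no run terminates.

We choose $\alpha$ small, then $p$ small, then $\varepsilon$ small. The constants $c,C>0$ below depend only on $n$ and $m$. By Theorem C.1 and the Markov property, we may restart a convergent run at the first time that $\Phi_k\le r$. The bounds we prove have enough slack to absorb this shift of the index. We therefore assume $\Phi_0\le r$ from now on.

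The first lemma says that the direction of the gradient is well spread.

**Lemma E.2.** *Let $p$ be small enough, depending on $\alpha$. For each unit vector $x$, the direction $\pm A_kx/\|A_kx\|$, with an independent fair sign, has a density $\varphi_x$ with respect to $\sigma$, and*
$$c\,\mathbf 1\{|\theta^Tx|\ge C\sqrt\varepsilon\}\le\varphi_x(\theta)\le C.$$

*Proof. Upper bound.* Given all $\zeta,\chi$, we have $mA_k=\sum_{i=1}^Nc_iW_iW_i^T$, with $N\le m(n+2)$, weights $c_1\ge\dots\ge c_N>0$, and independent vectors $W_i$. Their joint density is at most a constant times the standard Gaussian density. This constant depends on $\alpha$ only if some $\chi$ equals 1, which has probability at most $mp$. For small $p$ it thus suffices to treat standard Gaussian $W_i$, uniformly in the weights.

Put $T_i=W_i^Tx$. Conditioning on $T$ shows that $A_kx$ has the direction of $Yx+Z$, where $Z$ is standard Gaussian on $x^\perp$ and independent of $T$, and
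$$Y=\frac{\sum c_iT_i^2}{(\sum c_i^2T_i^2)^{1/2}},\qquad|T_1|\le Y\le\|T\|.$$
By homogeneity, $Y=\Xi\|T\|$ with $\Xi\le1$ independent of $\|T\|$. The density $f_N$ of $\|T\|$ satisfies $tf_N(t)\le Ce^{-t^2/4}\,\mathbb P(\|T\|\le t)$. Hence the density $f_Y$ of $Y$ satisfies
$$tf_Y(t)=\mathbb E\big[(t/\Xi)f_N(t/\Xi)\big]\le Ce^{-t^2/4}\,\mathbb P(Y\le t)\le Cte^{-t^2/4}.$$
So $Yx+Z$ has density at most $Ce^{-\|\cdot\|^2/4}$. Integrating along rays gives the upper bound.

*Lower bound.* With probability at least $c$, exactly one $\zeta$ equals 1 and all $\chi$ vanish. Then $mA_kx=(u^Tx)u+h'$, where $h'$ is independent of $u$ and $\|h'\|\le3m\varepsilon$. The map $u\mapsto h=(u^Tx)u$ has Jacobian $2|u^Tx|^n$. Thus $h$ has density proportional to $(h^Tx)^{-n/2}$ on $\{\|h\|^2\le h^Tx\}$.

Suppose $\tau=\theta^Tx\ge\sqrt{300m\varepsilon}$ and $t\in[\tau/4,\tau/2]$. Then $h=t\theta-h'$ satisfies
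$$\|h\|^2\le0.55\,t\tau\le h^Tx\le\tau^2.$$
The density of $mA_kx$ at $t\theta$ is therefore at least $c\tau^{-n}$. Integrate against $t^{n-1}dt$ over $[\tau/4,\tau/2]$. ∎

The next lemma shows that any three coordinates carry a fixed share of what an update removes, however degenerate $H$ may be.

**Lemma E.3.** *For every $H\succ0$,*
$$U:=\int\frac{\sigma(d\theta)}{\theta^TH\theta}\le(n-2)\int\frac{\|Q\theta\|^2}{\theta^TH\theta}\,\sigma(d\theta).$$

*Proof.* Let $Z$ be standard Gaussian. The matrix $T=\mathbb E[ZZ^T/Z^THZ]$ has trace $U$ and is diagonal in an eigenbasis of $H$. In that basis, $1/Z^THZ$ decreases in $Z_i^2$. By Chebyshev's association inequality,
$$T_{ii}\le\mathbb E[1/Z^THZ]=U\,\mathbb E\|Z\|^{-2}=U/(n-2).$$
Hence $\operatorname{Tr}(QT)\ge U-(n-3)U/(n-2)=U/(n-2)$. ∎

We now control the three smallest eigenvalues, using an exponential drift argument of the type in (Hajek, 1982).

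**Lemma E.4.** *Given $\alpha$ and $p$, there are $\bar h,\bar\mu,\lambda_0>0$ such that the following hold for all small $\varepsilon$.*

1. *$\sup_k\mathbb Ee^{\lambda_0\mu_3(B_k)}<\infty$. Hence $\mu_3(B_k)=O(\log k)$ almost surely.*
2. *Almost surely, $\limsup K^{-1}\sum_{k<K}\mu_3(B_k)\le\bar\mu$.*
3. *Almost surely, the set of $k$ with $\|H_k\|\le\bar h$ has lower density at least $4^{-n}$.*

*Proof.* Let $e_k$ be a unit eigenvector for the largest eigenvalue of $H_k$. Call step $k$ *regular* if $|\hat g_k^Te_k|\ge\tau$ and $\hat x_k^TA_k\hat x_k\ge\tau$. For small $\tau=\tau(n,m)$, the first condition fails with conditional probability at most $\frac18$, by Lemma E.2. The term $\zeta(u^Tx)^2$ makes the second hold with conditional probability at least $\frac38$. So each step is regular with conditional probability at least $\frac14$.

At a regular step, $1/a_k\ge\tau^2h_1$, and the Cauchy–Schwarz inequality gives
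$$|\hat g_k^T\hat s_k|=\frac{\hat g_k^TH_k\hat g_k}{\|H_k\hat g_k\|}\ge\Big(\frac{\hat g_k^TH_k\hat g_k}{\|H_k\|}\Big)^{1/2}\ge|\hat g_k^Te_k|,\tag{9}$$
$$\hat s_k^TA_k\hat s_k\ge\frac{(\hat s_k^TA_k\hat x_k)^2}{\hat x_k^TA_k\hat x_k}\ge(\hat g_k^T\hat s_k)^2\,\hat x_k^TA_k\hat x_k\ge\tau^3.$$
Inequality (9) holds at every step, regular or not.

Apply Lemma C.3 with $\ell'=\tau^3$. For each $i$, either its part 2 applies, or $h_1\le2h_{i+1}/\tau^2$ and we use its part 1. In both cases $h_i^+\le(2Lh_{i+1}+1)/\tau^5$. After $n$ successive regular steps we thus have $\|H\|\le\bar h$, with $\bar h$ independent of $\varepsilon$. Given the past, $\|H_{k+n}\|\le\bar h$ therefore has probability at least $4^{-n}$. Theorem B.1, applied on each residue class modulo $n$, gives part 3.

Let $\Psi_k$ be the sum of the three smallest eigenvalues of $B_k$, and let $\Pi_k$ project onto three corresponding orthonormal eigenvectors. Since $\Psi_k$ is the minimum of $\operatorname{Tr}(\Pi B_k)$ over orthogonal projections of rank three, (1) gives
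$$\Psi_{k+1}\le\Psi_k+L-a_k\|\Pi_k\hat g_k\|^2.$$
If $\|H_k\|\le\bar h$ and $\mu_3(B_k)\ge M$, then $a_k\|\Pi_k\hat g_k\|^2\ge\psi_M(\hat g_k)$, where in the ordered eigenbasis of $B_k$,
$$\psi_M(\theta)=\frac{\theta_3^2}{\bar h(\theta_1^2+\theta_2^2)+1/M}\in[0,M].$$
Consequently
$$\Psi_{k+n+1}\le\max\{3M+L,\ \Psi_k+Y_k\},\qquad Y_k=(n+1)L-\mathbf 1\{\|H_{k+n}\|\le\bar h\}\,\psi_M(\hat g_{k+n}).$$
By Lemma E.2,
$$\mathbb E_kY_k\le(n+1)L-4^{-n}\Big(c\int\psi_M\,d\sigma-CM\sqrt\varepsilon\Big).$$
The integral tends to infinity with $M$. Fix $M$ so that $\mathbb E_kY_k\le-1$ for all small $\varepsilon$. Since $|Y_k|\le(n+1)L+M$, there is $\lambda_0$, independent of $\varepsilon$, such that for $0<\lambda\le\lambda_0$,
$$\mathbb E_ke^{\lambda\Psi_{k+n+1}}\le e^{\lambda(3M+L)}+(1-\lambda/2)e^{\lambda\Psi_k}.\tag{10}$$
This and the Borel–Cantelli lemma prove part 1.

For $\lambda=\lambda_0/2$, the variables $e^{\lambda\Psi_k}$ have bounded second moments. Sum (10) and apply Theorem B.1 on each residue class modulo $n+1$. The upper limit of the averages of $e^{\lambda\Psi_k}$ is then at most $2e^{\lambda(3M+L)}/\lambda$. This proves part 2. ∎

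**Lemma E.5.** *There is $\bar a\ge1$, depending only on $n$ and $m$, such that for each $\Gamma>0$ the parameters can be chosen so that, almost surely,*
$$\limsup_K\frac1K\sum_{k<K}a_k\le\bar a,\qquad\sum_{k\le i\le k+\sqrt k}a_i=O(k^{0.7}),\qquad\mu_4(B_k)\ge\Gamma k\ \text{ for large }k.$$

*Proof.* We have $1/\theta^TH_k\theta\le\mu_3(B_k)\|\Pi_k\theta\|^{-2}$, and $\|\Pi_k\theta\|^{-2}\in L^q(\sigma)$ for $q<\frac32$. By Lemmas E.2 and E.4, $\mathbb E_ka_k\le C\mu_3(B_k)$ and $\sup_k\mathbb Ea_k^{1.45}<\infty$. Theorem B.1 gives
$$\sum_{k<K}(a_k-\mathbb E_ka_k)=o(K^{0.7}),$$
and likewise for $a_k\|Q\hat g_k\|^2$. This proves the second claim.

By Hölder's inequality with exponents $\frac43$ and $4$, the integral of $1/\theta^TH_k\theta$ over the band $|\theta^T\hat x_k|<C\sqrt\varepsilon$ is at most $C\varepsilon^{1/8}\mu_3(B_k)$. Lemmas E.2 and E.3 therefore give
$$\mathbb E_ka_k\le C\,\mathbb E_k\big[a_k\|Q\hat g_k\|^2\big]+C\varepsilon^{1/8}\mu_3(B_k).$$
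Since $y_ky_k^T/y_k^Ts_k\preceq A_k$, multiplying (1) by $Q$ and taking traces gives
$$\sum_{k<K}a_k\|Q\hat g_k\|^2\le\operatorname{Tr}B_0+\sum_{k<K}\operatorname{Tr}(QA_k).$$
Here $\mathbb E\operatorname{Tr}(QA_k)\le1+pw\alpha^2+\frac{27}4\varepsilon\le9$. Take $\varepsilon$ with $\varepsilon^{1/8}\bar\mu\le1$. The first claim then follows with $\bar a=\max\{10C,1\}$.

For the third claim, let $e$ be a unit vector in $\mathbb R^{n-3}\times\{0\}$. With probability at least $p/2$, the first sample in the batch is the only one with $\chi=1$. Then $mA_k=wbb^T+A'$ with $\|A'\|\le4m$. The variable $b^Te$ has density at most $C$, and $b^Tv$ has density at most $C/\alpha$ for every unit vector $v$. So with conditional probability at least $\frac12$,
$$|b^Te|\ge c,\qquad|b^T\hat x_k|\ge c\alpha,\qquad|b^Te_k|\ge c\alpha.$$

Let $p\to0$, so that $w\to\infty$. On this event, uniformly in $\varepsilon,e,x_k,H_k$, we have $\hat g_k=\pm\hat b+o(1)$. By (9), $|\hat b^T\hat s_k|\ge c\alpha/2$ for small $p$. Therefore
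$$\frac{(e^Ty_k)^2}{y_k^Ts_k}=\frac wm\big((b^Te)^2+o(1)\big).$$
For small $p$, this yields $\mathbb E_k[(e^Ty_k)^2/y_k^Ts_k]\ge cpw=c\alpha^{-2}$.

Sum (1) and apply Theorem B.1 to the bounded matrices $y_ky_k^T/y_k^Ts_k$. We obtain
$$e^TB_Ke\ge(c\alpha^{-2}-\bar a-o(1))K,$$
uniformly over the unit vectors of a subspace of dimension $n-3$. Choose $\alpha$ with $c\alpha^{-2}>\bar a+\Gamma$, and apply the Courant–Fischer theorem. ∎

Fix $\Gamma\ge2$ so large that $\omega=5\sqrt{\bar a/\Gamma}$ satisfies $1-\omega\ge2^{-\gamma/3}$.

Large eigenvalues alone do not imply slow convergence, since $x_k$ might stay close to the range of $\Pi_k$. We next show that it leaves.

**Lemma E.6.** *For small $\varepsilon$, almost surely $\|z_k\|\ge k^{0.4}\|x_k\|$ for infinitely many $k$.*

*Proof.* Let $M'=2\cdot4^n\bar\mu$. Call $k$ *good* if
$$\|H_k\|\le\bar h,\qquad\mu_3(B_k)\le M',\qquad\mu_4(B_k)\ge k,\qquad\|x_k\|\le k^{-0.45}.$$
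By (3), the last condition fails for only $O(K^{0.9})$ indices up to $K$. By Lemmas E.4 and E.5, the good indices almost surely have positive lower density.

Let $k$ be large and good, with $\|z_k\|<k^{0.4}\|x_k\|$. Then $\|\hat x_k-\Pi_k\hat x_k\|\le k^{-0.6}$. Let $\theta_0$ be the direction of $B_k\Pi_k\hat x_k$. It satisfies $\theta_0^T\hat x_k\ge2\tau_1$, where $\tau_1=1/(4\bar hM')\le\frac14$ does not depend on $\varepsilon$.

The subspace $\mathcal W=\operatorname{span}(\theta_0)\oplus\ker\Pi_k$ has codimension two and dimension at least two. On a great circle of $\mathcal W$ through $\theta_0$, take the two points at angle $\tau_1/2$ from $\theta_0$. One of them, $\theta_1$, makes an angle of at least $\tau_1/2$ with the line through $z_k$.

Let $\Theta$ consist of the unit vectors within angle $\tau_1/4$ of $\theta_1$ and within distance $k^{-0.45}$ of $\mathcal W$. On $\Theta$ we have $\theta^T\hat x_k\ge\tau_1$. For small $\varepsilon$, Lemma E.2 shows that one of $\pm\hat g_k$ lies in $\Theta$ with conditional probability at least $c'k^{-0.9}$. Here and below, $c'>0$ does not depend on $k$.

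For $\theta\in\Theta$,
$$H_k\theta=\frac{\theta^T\theta_0}{\|B_k\Pi_k\hat x_k\|}\,\Pi_k\hat x_k+O(k^{-0.45}),$$
and the coefficient is at least $1/(2M')$. So on the above event $\hat s_k=\pm\hat x_k+O(k^{-0.45})$, and (4) gives $\|x_{k+1}\|=O(k^{-0.45})\|x_k\|$. On the other hand, (5) gives
$$\|z_{k+1}\|\ge\sin(\tau_1/4)\|z_k\|-O(\|x_k\|^2)\ge c'\|x_k\|,$$
because $\|z_k\|\ge\|x_k\|/\bar h$. The desired inequality then holds at $k+1$.

If that inequality held only finitely often, its conditional probabilities would have an infinite sum, since $\sum k^{-0.9}$ diverges over the good indices. By Lévy's conditional Borel–Cantelli lemma, this has probability zero. ∎

*Proof of Theorem E.1.* Fix a run on which the conclusions of Lemmas E.4–E.6 hold. Implied constants may now depend on the run. The eigenvalue claims are already proved, and we will show that $z_k$ decays very slowly, if at all.

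Splitting $x_k$ according to $\Pi_k$ gives, for large $k$,
$$\Phi_k\le\frac{\|z_k\|^2}{\Gamma k}+O(\log k)\|x_k\|^2.\tag{11}$$
By (3), (5), the Cauchy–Schwarz inequality and the boundedness of $\Phi_k$,
$$\|z_j-z_k\|\le\Big(2\Phi_k\sum_{i=k}^{j-1}a_i\Big)^{1/2}+O(\Phi_k^{1/2})\qquad(j\ge k).\tag{12}$$
Call $k$ *trapped* if $\Phi_k\le2\|z_k\|^2/(\Gamma k)$.

We first find arbitrarily large trapped indices. Take a large $k$ from Lemma E.6. By (11), $\Phi_k=O(k^{-0.8}\log k)\|z_k\|^2$. By (12) and Lemma E.5, $\|z_j-z_k\|=o(\|z_k\|)$ for $k\le j\le k+\sqrt k$. By (3), some $j$ in this range has
$$\|x_j\|^2\le C_0\Phi_k/\sqrt k=O(k^{-1.3}\log k)\|z_j\|^2.$$
By (11), this $j$ is trapped.

Next let $k$ be large and trapped. Since $\sum_{i<3k}a_i\le4\bar ak$, inequality (12) gives
$$\|z_j-z_k\|\le\big(4\sqrt{\bar a/\Gamma}+o(1)\big)\|z_k\|\le\omega\|z_k\|\qquad(k\le j\le3k).$$
By (3), some $j\in[2k,3k]$ has $\|x_j\|^2\le C_0\Phi_k/k=O(k^{-2})\|z_j\|^2$. By (11), this $j$ is again trapped.

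We thus obtain trapped indices $k_0<k_1<\cdots$ with $2k_i\le k_{i+1}\le3k_i$, and
$$\|z_j\|\ge(1-\omega)^{i+1}\|z_{k_0}\|\qquad(k_i\le j\le k_{i+1}).$$
Since $i\le\log_2j$, the norm $\|z_j\|$ is at least a positive multiple of $j^{-\gamma/3}$. By (2),
$$F(x_j)-F(0)\ge\frac\ell2\|x_j\|^2\ge\frac{\ell\,\|z_j\|^2}{2(\operatorname{Tr}B_0+Lj)^2}.$$
The right side is at least a positive multiple of $j^{-2-2\gamma/3}$, which proves the lower bound.

Finally, consider SA-GD. The Cauchy–Schwarz inequality gives $t_k\|g_k\|^2\le\|g_k\|^4/g_k^TA_kg_k\le g_k^Tx_k$. Hence
$$\|x_{k+1}\|^2\le\|x_k\|^2-t_kg_k^Tx_k\le\Big(1-\frac1{\kappa(1+\eta_k)}\Big)\|x_k\|^2.$$
Since $\eta_k\le\sqrt L\|x_k\|\le\sqrt L\|x_0\|$, the convergence is Q-linear from every starting point. ∎
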